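# The Price of Universal Optimality in Metric Differential Privacy on SO(3) and Other Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A private mechanism is universally optimal if every consumer, whatever their prior and monotone loss, can post-process its output and do as well as with a mechanism tailored to them. Hildebrandt, Schömer and Hildebrandt left this question open for three-dimensional rotations. We show that no mechanism on SO(3) is universally optimal, even if it is granted an arbitrarily large finite privacy budget. We then study the *price of universality*: the smallest factor within which one $\epsilon$-private mechanism can match the expected loss of all tailored $\epsilon$-private mechanisms. For $\epsilon\ge2$, the price on SO(3) is $\Theta(\epsilon^2)$. The Laplace mechanism attains this order, while the Bingham mechanism loses a factor exponential in $\epsilon$. When the loss is a fixed power of the distance, we characterize the price on every closed Riemannian manifold of dimension $n\ge2$. It is $\epsilon^n$ times the largest volume of a set of midpoints with tolerance $1/\epsilon$, up to logarithmic factors in the price and in the tolerance. As $\epsilon\to\infty$, this gives $\epsilon^{1+o(1)}$ on SO(3), but $\epsilon^{2+o(1)}$ on its double cover $S^3$. For classical differential privacy with fixed $\epsilon$ and $n$, the price for $n$-bin histograms with counts up to $N$ is $N^{n-1+o(1)}$.

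**Keywords:** metric differential privacy; universal optimality; Laplace mechanism; Bingham distribution; 3D rotations

## 1. Introduction

Whoever releases private data rarely knows how it will be used. One analyst may start from a vague prior and care about the average error. Another may already have narrowed the secret down to two candidates. Under differential privacy (DP) [1] and its metric generalization [2], a separate release for each analyst consumes additional privacy budget. It would thus be valuable to have one mechanism that serves all of them.

In one dimension, such a mechanism exists. Ghosh, Roughgarden and Sundararajan [3] proved that the geometric mechanism for a counting query is *universally optimal*: every Bayesian consumer with a monotone loss can turn its output into that of their own best mechanism. Brenner and Nissim [4] showed that this already fails for two counts. The failure of exact optimality, however, does not tell us whether a general-purpose mechanism loses one percent or an unbounded factor. Nor does it tell us which mechanism to use.

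Hildebrandt, Schömer and Hildebrandt [5] met this question after constructing a Laplace mechanism and a Bingham mechanism on the rotation group SO(3). They adopted optimality for all priors and monotone losses as their criterion ([5], Definition 3), found no theorem covering SO(3), and compared the two mechanisms by simulation.

In this work, we answer their question and quantify the answer. No mechanism on SO(3) meets the criterion, and no finite increase of its budget repairs this (Theorem 1). At equal budgets $\epsilon\ge2$, the best possible approximation factor has order $\epsilon^2$, and the Laplace mechanism attains it (Theorems 2 and 3).

For the mean error, the mean squared error and other powers of the distance, we obtain a geometric description of the factor on every closed Riemannian manifold of dimension at least two. Up to logarithms, it is governed by the set of approximate midpoints of two points (Theorem 4). In particular, it grows polynomially in $\epsilon$ on every such manifold. The same arguments give the rate, up to logarithms, in the impossibility theorem of Brenner and Nissim for histograms (Theorem 5).

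## 2. Background

This section fixes the geometric setting and the model of a consumer, and reviews what is known about optimality.

### 2.1. Rotations and Closed Manifolds

Except in Section 3.5, $X$ is a closed (compact, without boundary), connected Riemannian manifold of dimension $n\ge2$ with geodesic distance $d$. We call $X$ *homogeneous* if its isometries act transitively. The letters $c,C$ denote positive constants whose values may change from line to line. They depend only on $X$ and, where one occurs, on the exponent $p$ of the loss.

The real projective space $\mathbb{RP}^n$ consists of the unit vectors of $\mathbb R^{n+1}$ up to sign. We give it the distance

$$d(x,y)=2\arccos|\langle x,y\rangle|,$$

so that its diameter is $\pi$. Unit quaternions identify $\mathbb{RP}^3$ with SO(3), and $d$ becomes the angle of the relative rotation, called $\phi_6$ in [5]. The unit vectors of a two-dimensional subspace form a *projective line*, which is a closed geodesic of length $2\pi$. The rotations about a fixed axis are an example.

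### 2.2. Metric Differential Privacy

A mechanism $\mathcal M$ is a Markov kernel from $X$ to an arbitrary measurable space. We call it *$\epsilon$-private* if

$$\mathcal M(x)(A)\le e^{\epsilon d(x,x')}\,\mathcal M(x')(A)$$

for all inputs $x,x'$ and all events $A$.

Fix $x_0\in X$ and let $\nu=\mathcal M(x_0)$. We can write $\mathcal M(x)(dy)=f_y(x)\,\nu(dy)$, where $f_y(x_0)=1$ and every function $\log f_y$ is $\epsilon$-Lipschitz on $X$. To see this, choose densities for a countable dense set of inputs, correct them on one null set, and extend by continuity.

On a homogeneous manifold, the *Laplace mechanism* $\mathcal L_\epsilon$ has density proportional to $e^{-\epsilon d(x,y)}$. Its normalization does not depend on $x$, so it is $\epsilon$-private. On SO(3), it is the mechanism of [5]. On spheres, it is the Purkayastha mechanism of [6].

Without homogeneity, the normalization depends on $x$, and the usual analysis loses a factor of two in the budget [7]. In that case, $\mathcal L_\epsilon$ denotes the $\epsilon$-private substitute constructed in Appendix A.

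### 2.3. Consumers and the Price of Universality

A *consumer* consists of a prior $\mu$ on $X$, a measurable space of actions, and a bounded measurable loss $\ell(x,z)\ge0$. As in [2,3], the consumer may convert the output into an action by any randomized *remapping*.

The risk $R(\mathcal M)$ is the infimum of the expected loss over all remappings. The *tailored optimum* $R^*_\epsilon$ is the infimum of $R(\mathcal M)$ over all mechanisms that are $\epsilon$-private on $X$.

**Definition 1.** *For a class $\mathcal C$ of consumers, $\rho_{\mathcal C}(\mathcal M,\epsilon)$ is the smallest $\rho\in[1,\infty]$ such that $R(\mathcal M)\le\rho R^*_\epsilon$ for every consumer in $\mathcal C$. The **price of universality** is*

$$\rho_{\mathcal C}(\epsilon)=\inf\{\rho_{\mathcal C}(\mathcal M,\epsilon):\mathcal M\text{ is }\epsilon\text{-private}\}.$$

We use three classes, each allowing all priors:

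- The class "all" contains every consumer.
- In the class "mon", actions are points of $X$ and the loss is a nondecreasing function of $d(x,z)$.
- In the class "$p$", where $p>0$, actions are points of $X$ and the loss is $d(x,z)^p$.

Hence $\rho_p\le\rho_{\rm mon}\le\rho_{\rm all}$. An $\epsilon$-private mechanism is universally optimal if $\rho_{\rm mon}(\mathcal M,\epsilon)=1$.

### 2.4. Known Optimality Results

Fernandes, McIver and Morgan [8] carried the theorem of [3] over to the Laplace mechanism on an interval. Fernandes, McIver, Palamidessi and Ding [9] studied the existence of universally optimal mechanisms for general metrics and loss classes. Together with [4], these are the works closest to ours.

For one consumer on a finite space, the tailored optimum is a linear program [10]. Bayesian remapping of general-purpose mechanisms was developed in [11] as a practical alternative. Our results bound the gap between these two approaches.

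Optimality for a fixed criterion [12], worst-case accuracy on metric spaces [13] and local minimax optimality [14] use different benchmarks. We are not aware of earlier work that determines the growth of the price in dimension two or higher.

Several ingredients of our proofs have familiar origins. The lower bound in Theorem 4 combines a two-point test with a packing argument in the spirit of [15]. Inequality (7) is a privacy analogue of a constrained risk inequality [16]. Approximate midpoints also govern short-time heat kernel asymptotics in Molchanov's method [17], although we use no heat kernel estimates.

### 2.5. Rescaling

For $\epsilon\ge2$, it is convenient to replace $d$ by $\epsilon d$ and the volume by $\epsilon^n$ times the volume. In these *rescaled units*, the budget is 1 and the diameter is at most $C\epsilon$. Compactness and volume comparison [18] give the following facts, uniformly in $\epsilon$.

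- **(G1)** In geodesic polar coordinates, up to the cut locus, the volume density at radius $s$ is at most $Cs^{n-1}$. In particular, a spherical shell of thickness $h$ has volume at most $C\epsilon^{n-1}h$.
- **(G2)** A ball of radius $s$ has volume at least $c\min(s,\epsilon)^n$.
- **(G3)** An $s$-separated set has at most $C(1+t/s)^n$ points in any ball of radius $t$.

By (G2) in the homogeneous case, and by Appendix A otherwise,

$$\mathcal L_\epsilon(x)(dy)\le Ce^{-d(x,y)}\,dy\qquad\text{in rescaled units.}\tag{1}$$

Our upper bounds use no other property of $\mathcal L_\epsilon$.

## 3. Results

### 3.1. No Mechanism on SO(3) Is Universally Optimal

Exact optimality fails at every privacy level, however much additional budget the general-purpose mechanism receives.

**Theorem 1.** *Let $0<\epsilon\le\epsilon'<\infty$. For every $\epsilon'$-private mechanism $\mathcal M$ on SO(3), there is a consumer with a finitely supported prior and a loss of the form $\mathbf 1\{d(x,z)>r\}$ for whom $R(\mathcal M)>R^*_\epsilon$.*

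**Proof of Theorem.** The densities $f_y$ of $\mathcal M$ are Lipschitz with constant $A=\epsilon'e^{\pi\epsilon'}$. Choose an integer $k\ge2$ with $\sqrt k>8A/\epsilon$ and $h:=\pi/k\le4/\epsilon$.

Let $U$ be a projective line, and let $z_+,z_-$ be an orthonormal basis of the orthogonal complement of its plane. Place points $u_1,\dots,u_{2k}$ consecutively on $U$, with spacing $h$. Choose independent uniform signs $s_{2i}$ and set $s_{2i-1}=-s_{2i}$. For every $y$, the second moment of $\sum_is_if_y(u_i)$ is at most $kA^2h^2$. We may therefore fix signs with

$$\int\Big|\sum_is_if_y(u_i)\Big|\,\nu(dy)\le Ah\sqrt k.$$

Move $u_i$ to $v_i=\sqrt{1-\kappa^2}\,u_i+\kappa z_{-s_i}$. For a sufficiently small $\kappa\in(0,1/2)$, the points $v_i$ are $h/2$-separated, and the integral with $v_i$ in place of $u_i$ is at most $2Ah\sqrt k$.

We use the loss $\mathbf 1\{|\langle x,z\rangle|<\kappa\}$, which has the required form. The action $z_\pm$ loses at $v_i$ exactly when $s_i=\pm$. Neither of these two actions loses on

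$$H=\{x:|\langle x,z_+\rangle|\ge\kappa,\ |\langle x,z_-\rangle|\ge\kappa\}.$$

Every other action $z$ loses somewhere on $H$. Indeed, write $z=\alpha z_++\beta z_-+w$, with $w$ in the plane of $U$. Take $u\in U$ orthogonal to $w$, and let

$$x=\pm\kappa z_+\pm\kappa z_-+\sqrt{1-2\kappa^2}\,u.$$

For suitable signs, $|\langle x,z\rangle|=\kappa\big||\alpha|-|\beta|\big|<\kappa$.

Losing at a given point is an open condition on $z$. By compactness, there is a finite set $H_0\subset H$ such that every action loses at some point of $H_0$, or at all $v_i$ with $s_i=+$, or at all $v_i$ with $s_i=-$.

Give each $v_i$ prior weight 1 and each point of $H_0$ weight $ke^{\pi\epsilon'}$. We omit the common normalization. Put $\Sigma_\pm(y)=\sum_{s_i=\pm}f_y(v_i)$. Given $y$, losing at a point of $H_0$ costs at least $k\max f_y\ge\Sigma_\pm(y)$. Thus,

$$R(\mathcal M)\ge\int\min(\Sigma_+,\Sigma_-)\,d\nu=k-\frac12\int|\Sigma_+-\Sigma_-|\,d\nu\ge k-Ah\sqrt k.$$

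The values $g(v_i)=s_i\epsilon h/16$ extend to an $\epsilon/4$-Lipschitz function on SO(3) with $|g|\le1/4$. The mechanism that outputs $z_\pm$ with probability $\frac12\mp g(x)$ is $\epsilon$-private. Its expected loss is $k-k\epsilon h/8$, which is strictly smaller by the choice of $k$. □

### 3.2. The Laplace Mechanism Simulates Every Competitor

A consumer could simply run their tailored mechanism on the output of $\mathcal L_\epsilon$. By (1), this loses a factor $O(\epsilon^n)$. We gain one power of $\epsilon$ by rejecting outputs that a nearby input would have produced with much higher probability.

**Theorem 2.** *Let $\epsilon\ge2$. Every consumer satisfies*

$$R(\mathcal L_\epsilon)\le C\epsilon^{n-1}R^*_\epsilon .$$

*If the loss takes values in $[0,1]$ and $R^*_\epsilon>0$, then also*

$$R(\mathcal L_\epsilon)\le CR^*_\epsilon\,\big(1+\log(1/R^*_\epsilon)\big)^{n-1}.$$

**Proof of Theorem.** We use rescaled units. Let $\mathcal M$ be a private mechanism whose outputs are the consumer's actions, with densities $f_z$. For a constant $W\ge2$, call $(y,z)$ *good* if

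$$\sup_{d(y,y')\le W}f_z(y')\le e^{W/2}f_z(y).$$

Covering the ball of radius $W$ by unit balls shows that the supremum has $\nu$-integral at most $CW^n$. Under $\mathcal M(y)$, the outputs that are not good therefore have probability at most $CW^ne^{-W/2}$. Fix $W$ so that this is at most $1/2$.

On observing $Y=y$ from $\mathcal L_\epsilon$, draw $Z$ from $\mathcal M(y)$ conditioned on $(y,Z)$ being good. This remapping has density at most $2f_z(y)\mathbf 1\{(y,z)\text{ good}\}$.

Fix the input $x$, an action $z$ and a unit-speed geodesic $\gamma$ starting at $x$. The function

$$F(s)=f_z(\gamma(s))\,e^{-s}$$

is nonincreasing on $[0,\infty)$. If $(\gamma(s),z)$ is good, then $F(s+W)\le e^{-W/2}F(s)\le F(s)/2$. Consequently,

$$\int_0^\infty F(s)\,\mathbf 1\{(\gamma(s),z)\text{ good}\}\,ds\le2\int_0^\infty\big(F(s)-F(s+W)\big)\,ds\le2Wf_z(x).\tag{2}$$

We now integrate in polar coordinates around $x$. By (1), (G1) and (2), for every event $A$ and every $t>0$,

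$$\mathbb P_x\big(d(x,Y)\le t,\ Z\in A\big)\le Ct^{n-1}\mathcal M(x)(A).\tag{3}$$

Taking $t$ equal to the diameter and optimizing over $\mathcal M$ proves the first claim.

For $t\ge1$, we also have $\mathbb P_x(d(x,Y)>t)\le Ct^{n-1}e^{-t}$. For losses in $[0,1]$, inequality (3) thus gives $R(\mathcal L_\epsilon)\le Ct^{n-1}(R^*_\epsilon+e^{-t})$. The choice $t=1+\log(1/R^*_\epsilon)$ proves the second claim. □

### 3.3. The Price for Monotone Losses on SO(3)

On SO(3), no mechanism improves on the order in Theorem 2. The consumer who shows this has a uniform prior on a coset of a finite cyclic group of rotations, and only wants to avoid an error of almost a half-turn.

**Theorem 3.** *On $\mathbb{RP}^n$, for all $\epsilon\ge2$,*

$$c\epsilon^{n-1}\le\rho_{\rm mon}(\epsilon)\le\rho_{\rm all}(\mathcal L_\epsilon,\epsilon)\le C\epsilon^{n-1}.$$

*In particular, the price on SO(3) is $\Theta(\epsilon^2)$, both for monotone losses and for all losses.*

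**Proof of Theorem.** Only the lower bound remains. In rescaled units, the diameter is $D=\pi\epsilon$, and

$$D-d(x,y)=2\epsilon\arcsin|\langle x,y\rangle|\ge2\epsilon|\langle x,y\rangle|.\tag{4}$$

On a projective line $U$, place $k=\lceil D\rceil$ equally spaced points $u_j$. Their spacing is $h=2D/k\le2$. We use the uniform prior on these points and the loss $\mathbf 1\{d(x,z)>D-h\}$.

Every $z$ is orthogonal to some point of $U$. Hence there is an index $j$ with $d(u_j,z)\ge D-h/2$, and every action loses at one or more of the $u_j$. The point $z_j\in U$ orthogonal to $u_j$ loses at $u_j$ and at no other $u_i$.

*The tailored optimum.* Let $P$ be the net of Lemma A1 [P1]. Assign each $q\in P$ to an index $j$ with $d(q,u_j)\ge D-1$. The lemma gives a private mechanism that, on input $u_j$, outputs $j$ with probability at most $Ce^{-D}$. Remapping $j$ to $z_j$ shows that

$$R^*_\epsilon\le Ce^{-D}.$$

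*An arbitrary mechanism.* If $\mathcal M$ is private with densities $f_y$, then

$$R(\mathcal M)\ge\frac1k\int\min_Uf_y\;\nu(dy).$$

We claim that, for uniformly random $U$ and every positive $f$ with 1-Lipschitz logarithm,

$$\mathbb E_U\min_Uf\ge c\,e^{-D}\int_Xf(x)\,dx.\tag{5}$$

Let $a$ maximize $f$. Let $a'$ maximize $\sqrt{f(a)f(a')}\,e^{d(a,a')/8}$, and call this maximum $Q$. Then $f(x)\le\sqrt{f(a)f(x)}\le Qe^{-d(a,x)/8}$ for all $x$, so $\int f\le CQ$.

Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace containing $a$ and $a'$. With a positive probability that depends only on $n$, every $u\in U$ satisfies $\|\Pi u\|\ge1/2$. Put $\alpha=d(a,a')/(2\epsilon)\le\pi/2$. On this event, for every $u\in U$,

$$\langle a,u\rangle^2+\langle a',u\rangle^2\ge(1-\cos\alpha)\|\Pi u\|^2\ge\alpha^2/16.$$

Together with (4), this gives

$$f(u)\ge\sqrt{f(a)f(a')}\;e^{-(d(a,u)+d(a',u))/2}\ge\sqrt{f(a)f(a')}\;e^{-D+\epsilon\alpha/4}=Qe^{-D},$$

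which proves (5).

Since $\iint f_y(x)\,dx\,\nu(dy)=\operatorname{vol}(X)\ge c\epsilon^n$, some line $U$ has $R(\mathcal M)\ge c\epsilon^{n-1}e^{-D}$. Comparison with the tailored optimum completes the proof. □

### 3.4. The Price for Powers of the Distance

The mean error and the mean squared error are more common utility measures than the loss used above. For these, the price can be much smaller, and it has a geometric description on every closed manifold.

**Definition 2.** *A point $y$ is a **$\delta$-midpoint** of $x$ and $x'$ if both $d(x,y)$ and $d(x',y)$ are at most $\frac12d(x,x')+\delta$. In the original, unscaled metric, let*

$$V(\delta)=\sup_{x,x'\in X}\operatorname{vol}\{y:y\text{ is a }\delta\text{-midpoint of }x\text{ and }x'\}.$$

**Theorem 4.** *Let $X$ be a closed, connected Riemannian manifold of dimension $n\ge2$, and let $p>0$. For all $\epsilon\ge2$,*

$$\frac{c\,\epsilon^n}{(\log\epsilon)^n}\,V\!\left(\frac1\epsilon\right)\le\rho_p(\epsilon)\le\rho_p(\mathcal L_\epsilon,\epsilon)\le C\epsilon^n(\log\epsilon)^n\,V\!\left(\frac{C\log\epsilon}{\epsilon}\right).$$

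A general-purpose mechanism must distinguish the midpoints of $x$ and $x'$ from one another. Each distinguishable midpoint then contributes its own share of confusion between $x$ and $x'$, whereas a tailored test pays this share only once. The upper bound shows that, up to logarithms, no prior causes more trouble than this.

**Proof of Theorem.** We use rescaled units. This multiplies all risks by $\epsilon^p$ and leaves their ratios unchanged.

*Step 1: Lower bound.* Let $\mathcal M$ be private, and suppose that $\rho=\rho_p(\mathcal M,\epsilon)$ is finite. Define the overlap

$$O(x,x')=\int\min\big(f_y(x),f_y(x')\big)\,\nu(dy).$$

For the uniform prior on two points at distance $\Delta>0$, we have $R(\mathcal M)\ge\frac12(\Delta/2)^pO(x,x')$. A tailored mechanism can add standard Laplace noise to the distance of the input from $x$ and compare the result with $\Delta/2$. Its expected loss is $\frac12\Delta^pe^{-\Delta/2}$. Hence

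$$O(x,x')\le2^p\rho\,e^{-d(x,x')/2},\tag{6}$$

which also holds for $x=x'$.

Suppose that $v_1,\dots,v_k$ are 1-midpoints of $x$ and $x'$ with mutual distances at least $4\log k$. Privacy, the inequality $\max_i a_i\ge\sum_i a_i-\sum_{i<j}\min(a_i,a_j)$ for nonnegative numbers, and (6) give

$$e^{d(x,x')/2+1}\,O(x,x')\ge\int\max_if_y(v_i)\,\nu(dy)\ge k-\sum_{i<j}O(v_i,v_j)\ge k-2^p\rho.$$

Applying (6) to the left side yields $\rho\ge2^{-p-2}k$. Up to this point, the argument holds in any metric space.

Now choose a set of 1-midpoints with volume at least $\frac12\epsilon^nV(1/\epsilon)$, and take a maximal $K\log\epsilon$-separated subset. Its size $k$ is at most $C\epsilon^n$. For a sufficiently large constant $K$, the separation is therefore at least $4\log k$. Maximality gives $k\ge c\epsilon^nV(1/\epsilon)/(\log\epsilon)^n$, which proves the lower bound.

*Step 2: Reduction of the upper bound to pairs.* Fix a prior $\mu$ and a private competitor with output $Z\in X$. Put

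$$\tau(x)=\mathbb E_x\,d(x,Z)^p,\qquad S=\int\tau\,d\mu.$$

The function $\tau$ is continuous. If it vanishes somewhere, privacy forces $Z$ to be constant, and a constant remapping matches the competitor. We may thus assume $\tau>0$.

One of $d(x,Z)$ and $d(x',Z)$ is at least $d(x,x')/2$. Taking expectations under the input $y$ and using privacy gives

$$\big(d(x,x')/2\big)^p\le\tau(x)e^{d(x,y)}+\tau(x')e^{d(x',y)}\qquad\text{for all }x,x',y.\tag{7}$$

Choose $x_1$ to minimize $\tau$, remove the open unit ball around it, choose $x_2$ to minimize $\tau$ on the remainder, and continue. This produces at most $C\epsilon^n$ points, which are 1-separated. Let $X_i$ be the set removed at step $i$, and write

$$\tau_i=\tau(x_i),\quad d_{ij}=d(x_i,x_j),\quad\sigma_i=\mu(X_i)\tau_i,\quad g_i(y)=\mu(X_i)e^{-d(x_i,y)}.$$

The $\tau_i$ are nondecreasing, and $\sum_i\sigma_i\le S$. For $x\in X_i$, inequality (7) with $x'=x_i$ and $y=x$ gives $d(x,x_i)^p\le C\tau(x)$.

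Remap the output $y$ of $\mathcal L_\epsilon$ to a point $x_j$ that maximizes $g_j(y)$. By (1) and the triangle inequality,

$$R(\mathcal L_\epsilon)\le CS+C\sum_{i<j}I_{ij},\qquad I_{ij}=d_{ij}^{\,p}\int\min(g_i,g_j)\,dy.\tag{8}$$

*Step 3: The competitor defines a packing of balls.* Set $r_i=\max(0,-\log\tau_i)$ and $c_1=(p+1)\log2$. The radii $r_i$ are nonincreasing. Let $b=K\log\epsilon$, with the constant $K$ so large that

$$b\ge2c_1,\qquad e^b\ge\epsilon^{2n+p},\qquad e^b\ge(\operatorname{diam}X)^p.$$

For $i<j$, put $\theta=\frac12(d_{ij}/2)^p\ge e^{-c_1}$. Call the pair *resolved* if $\tau_j<\theta$, and in that case let $t=\log(\theta/\tau_j)>0$.

Inequality (7) with $y=x_i$ shows that $t<d_{ij}$. Apply (7) again, with $y$ at distance $t$ from $x_j$ on a shortest geodesic to $x_i$. We obtain

$$\tau_je^t=\theta,\qquad\tau_ie^{d_{ij}-t}\ge\theta.\tag{9}$$

In particular,

$$t\le r_j+b,\qquad d_{ij}\ge r_i-c_1,\qquad d_{ij}\ge r_i+r_j-2c_1.\tag{10}$$

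Every pair with $r_j>b$ is resolved. The open balls $B(x_i,r_i-c_1)$ with $r_i>b$ are therefore disjoint.

*Step 4: Counting neighbors.* Call a pair *near* if $d_{ij}<r_i+r_j+2b$. Put $q_j=((r_j+b)/\epsilon)^{(n-1)/2}$. We claim that, for fixed $j$ and fixed $i$ respectively,

$$\#\{i<j:\ (i,j)\text{ near}\}\le Cb^n,\qquad\sum_{j>i:\ (i,j)\text{ near and resolved}}q_j^2\le Cb^n.\tag{11}$$

For the first bound, the points $x_i$ with $r_i\le b$ lie within $4b$ of $x_j$, so there are at most $Cb^n$ of them. For the others, let $s=\max(r_j,b)$. Move each $x_i$ toward $x_j$ along a shortest geodesic by the distance $\min(d_{ij},\,r_i-c_1-s/2)$. The resulting points lie within $4s$ of $x_j$, and they are $s$-separated by (10). By (G3), there are at most $C$ of them.

For the second bound, the points $x_j$ with $r_j\le b$ lie in a shell of thickness $4b$ around $x_i$. By (G1) and (G2), there are at most $Cb\epsilon^{n-1}$ of them, and they contribute at most $Cb^n$.

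Group the remaining points according to $s<r_j\le2s$, where $s=b,2b,4b,\dots$. By (10), a nonempty group has $s\le C\epsilon$, is $s$-separated, and lies in a shell of thickness $5s$. It thus has at most $C(\epsilon/s)^{n-1}$ members and contributes at most $C$. There are $O(\log\epsilon)$ groups, which proves (11).

*Step 5: Summation.* We always have $g_i(y)\le\sigma_ie^{r_i-d(x_i,y)}$. For a pair that is not near, it follows that $\min(g_i,g_j)\le e^{-b}(\sigma_i+\sigma_j)$ everywhere. Hence $I_{ij}\le C\epsilon^{-n}(\sigma_i+\sigma_j)$, and these pairs contribute at most $CS$ to (8).

For a pair that is not resolved, $I_{ij}\le d_{ij}^{\,p}\int g_j\le C\sigma_j$. By (11), the near pairs of this kind contribute at most $Cb^nS$.

For a resolved pair, (9) gives

$$d_{ij}^{\,p}\min(g_i,g_j)(y)\le C\min\big(\sigma_ie^{d_{ij}-t-d(x_i,y)},\ \sigma_je^{t-d(x_j,y)}\big).$$

By the triangle inequality, the right side is at most $C\sqrt{\sigma_i\sigma_j}$ everywhere. Outside the lens

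$$\{y:d(x_j,y)\le t+b,\ d(x_i,y)\le d_{ij}-t+b\},$$

it is at most $Ce^{-b}(\sigma_i+\sigma_j)$. By Lemma A2 [P2] and (10), the lens has volume at most $Cq_j\Gamma$, where $\Gamma=\epsilon^nV(Cb/\epsilon)$. Therefore,

$$I_{ij}\le C\Gamma\,(\sigma_j+q_j^2\sigma_i)+C\epsilon^{-n}(\sigma_i+\sigma_j).$$

We sum over the near, resolved pairs using (11). Since $\Gamma\ge c$ by (G2), inequality (8) becomes $R(\mathcal L_\epsilon)\le Cb^n\Gamma S$. Taking the infimum over competitors completes the proof. □

**Corollary 1.** *Fix $p>0$ and let $\epsilon\to\infty$. On every closed, connected Riemannian manifold of dimension $n\ge2$,*

$$\epsilon^{(n-1)/2-o(1)}\le\rho_p(\epsilon)\le C\epsilon^{n-1}.$$

*Both exponents occur:*

- *On real projective spaces, flat tori and Riemannian products of these, $\rho_p(\epsilon)=\epsilon^{(n-1)/2+o(1)}$.*
- *On round spheres, $\rho_p(\epsilon)=\epsilon^{n-1+o(1)}$.*

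*In both cases, the Laplace mechanism attains the price up to a power of $\log\epsilon$.*

**Proof of Corollary.** Combine Theorems 2 and 4 with Lemma A3 [P3]. □

### 3.5. Histograms in Classical Differential Privacy

Let $X=\{0,\dots,N\}^n$ with the $\ell_1$-distance. A mechanism on $X$ is $\epsilon$-private exactly when it satisfies $\epsilon$-DP for adding or removing one record in one of $n$ bins. The *geometric mechanism* $\mathcal G$ adds independent integer noise with probabilities proportional to $e^{-\epsilon|k|}$ to each count, and clamps the results to $[0,N]$. For $n=1$, it is universally optimal [3].

**Theorem 5.** *Fix $n\ge2$, $p>0$ and $\epsilon>0$. For $N\ge2$, with constants depending on these three parameters,*

$$\frac{c\,N^{n-1}}{(\log N)^n}\le\rho_p(\epsilon)\le\rho_{\rm all}(\mathcal G,\epsilon)\le CN^{n-1}.$$

**Proof of Theorem.** Let $N'\in\{N-1,N\}$ be even. The points $0$ and $(N',\dots,N')$ have at least $cN^{n-1}$ exact midpoints. Among them, we can choose $k\ge cN^{n-1}/(\log N)^n$ with mutual distances at least $4n\log(N+1)/\epsilon$. Step 1 of the preceding proof gives the lower bound.

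For the upper bound, note that $\mathcal G(x)(y)\le e^{-\epsilon d(x,y)}$. Choose an integer $W$ with $(2W+1)^ne^{-\epsilon W/2}\le1/2$. We use the remapping of Theorem 2, with $e^{\epsilon W/2}$ in the definition of a good pair.

Cover $X$ by $2(N+1)^{n-1}$ segments $y_0,y_1,\dots$ that are parallel to the first axis and start where the first coordinate equals that of $x$. Along each segment, $F(s)=f_z(y_s)e^{-\epsilon d(x,y_s)}$ is nonincreasing, and $F(0)\le f_z(x)$. Set $F=0$ beyond the end of the segment. Then (2) holds with sums in place of integrals. The remapped mechanism therefore has density at most $8W(N+1)^{n-1}f_z(x)$. □

### 3.6. Comparing the Mechanisms

The Bingham mechanism $\mathcal B_\kappa$ of [5], with concentration $\kappa$, has density proportional to $\exp(-\kappa\sin^2(d(x,y)/2))$ on SO(3). Its log-density has Lipschitz constant $\kappa/2$, so it is $\epsilon$-private exactly when $\kappa\le2\epsilon$.

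**Corollary 2.** *For $p>0$, $\epsilon\ge2$ and $0\le\kappa\le2\epsilon$, we have $\rho_p(\mathcal B_\kappa,\epsilon)\ge c\,e^{\epsilon/2}$.*

**Proof of Corollary.** With respect to normalized Haar measure, the density is at least $e^{-\epsilon(1-\cos d(x,y))}$. Take $x,x'$ at distance $\pi$. On the ball of radius $0.07$ around one of their midpoints, both densities are at least $e^{-1.07\epsilon}$. Inequality (6) gives $ce^{-1.07\epsilon}\le2^p\rho\,e^{-\pi\epsilon/2}$, and $\pi/2-1.07>1/2$. □

The following table collects the approximation factors on SO(3) as $\epsilon\to\infty$.

| Losses | Best possible | Laplace | Bingham |
|---|---|---|---|
| $d^p$, with $p$ fixed | $\epsilon^{1+o(1)}$ | $\epsilon^{1+o(1)}$ | at least $ce^{\epsilon/2}$ |
| Monotone, or all | $\Theta(\epsilon^2)$ | $\Theta(\epsilon^2)$ | at least $ce^{\epsilon/2}$ |

## 4. Discussion

The simulations in [5] led to a recommendation of the Laplace mechanism. Our results give this recommendation a precise meaning. No mechanism on SO(3) is best for every consumer. For $\epsilon\ge2$, however, the Laplace mechanism has the smallest worst-case approximation factor among all $\epsilon$-private mechanisms, up to a constant.

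The antipodal identification acts in two directions. For powers of the distance, it lowers the exponent of the price from 2 on $S^3$ to 1 on SO(3). Two opposite points of $S^3$ have a whole equator of midpoints, while two rotations have at most two. For general monotone losses, the exponent on SO(3) is still 2. Here the reason is that every projective line contains a point at maximal distance from any given rotation.

The consumers in Theorem 3 have exponentially small tailored risk. By the second bound of Theorem 2, a large ratio for a loss in $[0,1]$ is possible only if the tailored risk is very small. The polynomial prices also concern equal budgets. Running a competitor on the output of $\mathcal L_{2\epsilon}$ loses only a constant factor, although Theorem 1 shows that no finite budget reduces this factor to one on SO(3).

Some questions remain open. We have not optimized the constants, so our bounds do not rank the Laplace and Bingham mechanisms at small budgets. Theorem 4 leaves logarithmic gaps. Finally, on flat tori, which are a compact model for location data, we have not determined the exponent for general monotone losses. It lies between $(n-1)/2$ and $n-1$.

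## Appendix A. P1: Private Partitions of Unity

This appendix uses rescaled units, with $\epsilon\ge2$.

**Lemma A1.** *There is a constant $W\ge1$ with the following property. Let $P$ be a maximal $W$-separated subset of $X$, partitioned into nonempty sets $P_j$. Then there is a private mechanism that outputs $j$ with probability $f_j(x)\le Ce^{-d(x,P_j)}$.*

**Proof of Lemma.** Define

$$\beta_j(x)=e^{-(d(x,P_j)-2W)_+},\qquad\psi_j(x)=\big(2-d(x,P_j)/W\big)_+,\qquad\chi_j=\frac{\psi_j}{\sum_i\psi_i}.$$

Maximality of $P$ gives $\sum_i\psi_i\ge1$. By (G3), there is a constant $C_0\ge1$, independent of $W\ge1$ and of the partition, such that $B:=\sum_j\beta_j\le C_0$ and $|\nabla\chi_j|\le C_0/W$ almost everywhere. Also, $|\nabla B|\le B$.

Set $a=1/(2C_0)$ and $W=2C_0^2$, and let

$$f_j=a\beta_j+(1-aB)\chi_j.$$

These functions are positive and Lipschitz, and they sum to one. Where $d(x,P_j)>2W$, we have $f_j=a\beta_j$, so $|\nabla f_j|\le f_j$. Where $d(x,P_j)<2W$, we have $\beta_j=1$, and $aB\le1/2$ gives

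$$|\nabla f_j|\le aB\chi_j+a\le(1-aB)\chi_j+a=f_j.$$

The remaining points form a null set. Thus $\log f_j$ is 1-Lipschitz. Finally, $f_j\le\beta_j\le e^{2W}e^{-d(x,P_j)}$. □

If $X$ is not homogeneous, we define $\mathcal L_\epsilon$ as follows. Apply the lemma to the partition into single points, and output a uniform point of the unit ball around the selected point of $P$. This mechanism is private, and it satisfies (1) by (G2) and (G3).

## Appendix B. P2: The Volume of Unbalanced Lenses

This appendix and the next use the original metric. We need two standard consequences of comparison geometry on a closed manifold [18].

- By Bishop's inequality, the polar volume density satisfies $J(\lambda s,\omega)\ge cJ(s,\omega)$ for $\lambda\in[1/2,1]$, up to the cut locus.
- By Hessian comparison, $d(x,\cdot)$ is semiconcave outside any ball of fixed radius around $x$, with a constant independent of $x$.

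For $\Delta=d(x,x')$, $0\le t\le\Delta$ and $\delta>0$, define the lens

$$Y(t,\delta)=\{y:d(x,y)\le t+\delta,\ d(x',y)\le\Delta-t+\delta\}.$$

**Lemma A2.** *We have $\operatorname{vol}Y(t,\delta)\le C(t+\delta)^{(n-1)/2}\,V(C\delta)$. Moreover, $V(\delta)\ge c\delta^{(n+1)/2}$ for $0<\delta\le1$.*

**Proof of Lemma.** We first show that

$$\operatorname{vol}Y(t,\delta)\le CV(2\delta).\tag{A1}$$

The case $\Delta=0$ is immediate, and by symmetry we may assume $t\le\Delta/2$. Contract the lens toward $x'$ along shortest geodesics by the factor $\lambda=\Delta/(2(\Delta-t))\in[1/2,1]$. The image consists of $2\delta$-midpoints, and Bishop's inequality gives (A1).

Fix $t_0>0$ so small that $8t_0$ is below the injectivity radius and, in polar coordinates on every ball of radius $8t_0$, the metric is at least $ds^2+\frac14s^2d\omega^2$. By (A1), it suffices to treat $t\le t_0$ and sufficiently small $\delta$. We may also assume $\Delta\ge8t_0$. Otherwise, move $x'$ outward along the geodesic from $x$, which only enlarges the lens.

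Let $E(y)=d(x,y)+d(x',y)-\Delta\ge0$. For $y$ in the lens, $E(y)\le2\delta$, and $s=d(x,y)$ satisfies $|s-t|\le\delta$. Let $y^*$ be the point at distance $t_0$ from $y$ on a shortest geodesic to $x'$, and let $s^*=d(x,y^*)$. Then

$$0\le E(y)-E(y^*)=s+t_0-s^*\le2\delta.$$

Let $\varphi$ be the angle between $y$ and $y^*$ as seen from $x$. The geodesic from $y$ to $y^*$ stays in $B(x,3t_0)$. Comparison with the cone metric above gives

$$t_0^2\ge(s^*-s)^2+4ss^*\sin^2(\varphi/4),$$

and hence $s\varphi^2\le C\delta$.

Choose a maximal $\sqrt\delta$-separated family $y_1^*,\dots,y_k^*$ among the points $y^*$. The direction of every $y$ in the lens is then within angle $C\sqrt{\delta/s}$ of the direction of some $y_l^*$. Integration in polar coordinates yields

$$\operatorname{vol}Y(t,\delta)\le Ck\,(t+\delta)^{(n-1)/2}\,\delta^{(n+1)/2}.\tag{A2}$$

Each $y_l^*$ is at distance at least $t_0/2$ from both $x$ and $x'$. For tangent vectors $v$ at $y_l^*$ with $|v|\le\sqrt\delta$, semiconcavity gives

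$$E(\exp v)+E(\exp(-v))\le2E(y_l^*)+C|v|^2\le C\delta.$$

Since $E\ge0$, we have $E\le C\delta$ on the disjoint balls $B(y_l^*,\sqrt\delta/2)$. Their total volume is at least $ck\delta^{n/2}$.

On these balls, $d(x,\cdot)$ lies within $C\sqrt\delta$ of $t+t_0$. Divide this range into intervals of length $\delta$. One interval accounts for volume at least $ck\delta^{(n+1)/2}$, and the corresponding points lie in a lens $Y(t',C\delta)$. By (A1),

$$k\delta^{(n+1)/2}\le CV(C\delta).$$

Together with (A2), this proves the first claim. Lenses are nonempty, so $k\ge1$, and the second claim follows as well. □

## Appendix C. P3: Midpoint Volumes of the Examples

**Lemma A3.** *For $0<\delta\le1$, we have $c\delta^{(n+1)/2}\le V(\delta)\le C\delta$. On a round sphere, $V(\delta)\ge c\delta$. On a Riemannian product of real projective spaces and flat tori, $V(\delta)\le C\delta^{(n+1)/2}$.*

**Proof of Lemma.** It suffices to consider small $\delta$. The general lower bound is part of Lemma A2. The general upper bound holds because the $\delta$-midpoints lie in a shell of thickness $2\delta$ around $x$. For opposite points of a sphere, they fill this shell.

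On a product, consider

$$\Phi(y)=d(x,y)^2+d(x',y)^2-\tfrac12d(x,x')^2.$$

This function is at most $C\delta$ at a $\delta$-midpoint, and it is the sum of the corresponding functions on the factors. In one factor, write $s,s',\Delta$ for the three distances. That factor contributes

$$(s-\Delta/2)^2+(s'-\Delta/2)^2+\Delta(s+s'-\Delta)\ge0.$$

Each contribution is therefore at most $C\delta$, and $s,s'\le\Delta/2+C\sqrt\delta$.

In the universal cover of this factor, fix a lift $\tilde x$, and lift shortest geodesics from $x$ to $y$ and from $y$ to $x'$. Only boundedly many endpoints $\tilde x'$ can occur. For each of them, the function

$$d(\tilde x,\cdot)^2+d(\tilde x',\cdot)^2-\Delta^2/2$$

is nonnegative, and it is uniformly convex on a convex set containing the lifted points $\tilde y$. For a torus, this set is all of Euclidean space. For a projective space, it is the intersection of two spherical caps of angular radius $\pi/3$.

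Evaluating this function halfway between two lifted points shows that they are at most $C\sqrt\delta$ apart. The $\delta$-midpoints in the product are thus covered by boundedly many balls of radius $h=C\sqrt\delta$.

Finally, a distance sphere around $x$ meets a ball of radius $h$ in area at most $Ch^{n-1}$. This is immediate if the sphere has radius at most $2h$. Otherwise, move the intersection toward $x$ by all distances in $[0,h]$. The swept set lies in a ball of radius $2h$, and by Bishop's inequality its volume is at least $ch$ times the area. Integrating across the shell of thickness $2\delta$ gives $V(\delta)\le C\delta^{(n+1)/2}$. □

## References

1. Dwork, C.; McSherry, F.; Nissim, K.; Smith, A. Calibrating noise to sensitivity in private data analysis. In Proceedings of TCC, 2006; pp. 265–284.
2. Chatzikokolakis, K.; Andrés, M.E.; Bordenabe, N.E.; Palamidessi, C. Broadening the scope of differential privacy using metrics. In Proceedings of PETS, 2013; pp. 82–102.
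3. Ghosh, A.; Roughgarden, T.; Sundararajan, M. Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* **2012**, *41*, 1673–1693.
4. Brenner, H.; Nissim, K. Impossibility of differentially private universally optimal mechanisms. *SIAM J. Comput.* **2014**, *43*, 1513–1540.
5. Hildebrandt, A.K.; Schömer, E.; Hildebrandt, A. Metric differential privacy on the special orthogonal group SO(3). *J. Cybersecur. Priv.* **2025**, *5*, 57.
6. Weggenmann, B.; Kerschbaum, F. Differential privacy for directional data. In Proceedings of ACM CCS, 2021; pp. 1205–1222.
7. Reimherr, M.; Bharath, K.; Soto, C. Differential privacy over Riemannian manifolds. *arXiv* **2021**, arXiv:2111.02516.
8. Fernandes, N.; McIver, A.; Morgan, C. The Laplace mechanism has optimal utility for differential privacy over continuous queries. In Proceedings of LICS, 2021.
9. Fernandes, N.; McIver, A.; Palamidessi, C.; Ding, M. Universal optimality and robust utility bounds for metric differential privacy. In Proceedings of IEEE CSF, 2022.
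10. Bordenabe, N.E.; Chatzikokolakis, K.; Palamidessi, C. Optimal geo-indistinguishable mechanisms for location privacy. In Proceedings of ACM CCS, 2014; pp. 251–262.
11. Chatzikokolakis, K.; ElSalamouny, E.; Palamidessi, C. Efficient utility improvement for location privacy. *Proc. Priv. Enhancing Technol.* **2017**, *2017*(4), 308–328.
12. Koufogiannis, F.; Han, S.; Pappas, G.J. Optimality of the Laplace mechanism in differential privacy. *arXiv* **2015**, arXiv:1504.00065.
13. Boedihardjo, M.; Strohmer, T.; Vershynin, R. Metric geometry of the privacy-utility tradeoff. *arXiv* **2024**, arXiv:2405.00329.
14. Asi, H.; Duchi, J.C. Near instance-optimality in differential privacy. *arXiv* **2020**, arXiv:2005.10630.
15. Hardt, M.; Talwar, K. On the geometry of differential privacy. In Proceedings of STOC, 2010; pp. 705–714.
16. Brown, L.D.; Low, M.G. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Stat.* **1996**, *24*, 2524–2535.
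17. Molchanov, S.A. Diffusion processes and Riemannian geometry. *Russ. Math. Surv.* **1975**, *30*, 1–63.
18. Petersen, P. *Riemannian Geometry*, 3rd ed.; Springer: Cham, Switzerland, 2016.
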